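# Reducing Label Complexity by Choosing the Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier for individual examples can be learned from a teacher who reports only whether a bag of examples contains a positive one. Sabato, Srebro and Tishby showed that, at positive rate $\alpha$, bags of independent examples reduce the number of labels by a factor of order $\alpha\ln(1/\alpha)$. That number still grows at least like $1/\epsilon$ in the target error $\epsilon$. We show that the exponent of $\epsilon$ can drop if the learner inspects its unlabeled examples before packing them, with no feedback from the teacher. This happens exactly when the hypothesis class has a finite anchored semi-ladder index. If the index is at most $2m+1$, the reduction factor is at most $\min\{\alpha,\epsilon^{1/m}\}$ up to logarithms, and this is optimal for every $m$. If the index is infinite, the limiting factor is of order $\alpha$. We also classify all VC classes by what they gain from a fixed number of rounds of feedback.

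## 1 Introduction

A laboratory mixes several compounds in one assay and records whether anything reacts. An advertiser places several products in one banner and records whether it is clicked. An annotator glances at a sheet of images and says whether any of them shows a face. Each pays for one answer about a whole set of items. Each also knows the features of the items beforehand, and is free to decide which ones go together.

Learning from such sets, or *bags*, is called Multi-Instance Learning (Dietterich et al., 1997; Blum and Kalai, 1998). Sabato, Srebro and Tishby (2010) proposed forming bags deliberately in order to save labels. Their learner fills each bag with $r$ independent examples and optimizes $r$. They assume that every hypothesis has positive rate exactly $\alpha$, and prove that the VC bound on the number of labels is multiplied by $O(\alpha\ln(1/\alpha))$ as $\epsilon\to0$ (their Theorem 2 and Corollary 2). This guarantees a saving for $\alpha<0.04$. The logarithm comes from the VC-dimension of the class of bag classifiers, whose worst-case growth in $r$ is indeed logarithmic (Sabato and Tishby, 2012).

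A sharper analysis of independent bags can gain only logarithms, because such bags need $\Omega(\alpha/\epsilon)$ labels for almost any class. We therefore keep the teacher, the free unlabeled data and the absence of feedback, and optimize the *contents* of the bags. For some classes this lowers the number of labels to about $\epsilon^{-(1-1/m)}$, even when $\alpha=1/2$. For all other classes no design improves on $\alpha/\epsilon$.

The closest work on designed bags concerns group testing on a set system $G$ whose members have at most $w$ elements. Gonen et al. (2022) identify a member with $O(w\log|G|)$ non-adaptive tests, and with fewer if the members are far apart. Vorobyev (2022) gives an adaptive procedure with $O(w+\log|G|)$ tests for members of equal size, and De Bonis (2023) studies two and three stages. In our problem, the non-adaptive and the adaptive bound both give at least order $\alpha/\epsilon$ labels. Our non-adaptive designs can use far fewer tests than there are positive examples in the pool. In active learning, Hanneke and Yang (2015) characterized the classes for which adaptive single labels beat the rate $1/\epsilon$. Our result plays that role for non-adaptive bags. Kontonis et al. (2024) obtain logarithmic query bounds for all VC classes, but their learner is adaptive and may also ask whether a set is entirely positive.

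After defining the setting (Section 2), we construct the bags, prove matching lower bounds and derive the reduction factor (Section 3). We then consider feedback (Section 4).

## 2 Problem Setting

We identify a hypothesis with the subset of the domain $\mathcal X$ that it labels positive. Let $\mathcal H$ be a class of VC-dimension $1\le d<\infty$ that satisfies the usual measurability conditions. Fix $0<\alpha\le1/2$ and $0<\epsilon\le\alpha/12$. The distribution $D$ and the target $c\in\mathcal H$ are unknown, and $D(c)\le\alpha$. Nothing is assumed about the positive rates of the other hypotheses.

The learner knows $\mathcal H$, $\alpha$ and $\epsilon$, and proceeds as follows:

1. Draw finitely many unlabeled examples from $D$.
2. Form bags from these examples. The bags may overlap.
3. Submit all the bags at once, and learn for each bag $T$ whether $T\cap c\ne\emptyset$.
4. Return a classifier $\hat h$, not necessarily in $\mathcal H$.

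Let $M_1=M_1(\mathcal H,\alpha,\epsilon)$ be the least number of bags that guarantees $D(\hat h\triangle c)\le\epsilon$ with probability at least $2/3$, for all such $D$ and $c$. Define $M_t$ in the same way when steps 2 and 3 may be performed $t$ times, and $M_\infty$ when there is no limit on the rounds.

For a fixed non-trivial class, ordinary supervised learning takes order $1/\epsilon$ labels. We therefore call $\epsilon M_1$ the *reduction factor*. The notation $O$ hides absolute constants. The notations $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln(1/\epsilon)$ and constants that depend on $\mathcal H$ and $t$, but not on $\alpha$.

The following patterns are taken from Fabiański et al. (2019). A *semi-ladder* of length $k$ in a family $G$ is a sequence $(x_1,h_1),\dots,(x_k,h_k)$ with $h_i\in G$ such that

$$x_i\notin h_i,\qquad x_j\in h_i\quad\text{for all }j<i.$$

It is a *ladder* if $x_j\notin h_i$ for all $j>i$, and a *co-matching* if $x_j\in h_i$ for all $j>i$. Its points are necessarily distinct. Let $\mathrm{sl}(G)$ be the supremum of the lengths of semi-ladders in $G$.

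Since $D(c)\le1/2$, only patterns whose hypotheses share a negative point matter here. Put $\mathcal H_z=\{h\in\mathcal H:z\notin h\}$, and define the *anchored semi-ladder index*

$$\ell(\mathcal H)=\sup_{z\in\mathcal X}\mathrm{sl}(\mathcal H_z).$$

Define $s(\mathcal H)\le\ell(\mathcal H)$ in the same way using co-matchings. A shattered set gives a ladder anchored at its last point, so $d\le\ell(\mathcal H)$. Three examples illustrate the possibilities.

- Affine subspaces of $\mathbb R^k$ have $\ell\le k+1$, since the points of a semi-ladder are affinely independent.
- Axis-parallel boxes in $\mathbb R^k$ have $\ell=\infty$ and $s\le2k$. Nested boxes give ladders, and each point of a co-matching is the unique extreme point in one of $2k$ directions.
- Halfplanes have $s=\infty$. For $i\le q$, take $x_i=(i,i^2)$ and $h_i=\{(u,v):v-2iu+i^2\ge1/2\}$, with $z=(0,-q^2)$.

We use three standard facts about a class of VC-dimension $d$.

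- **(F1)** It has at most $(en/d)^d$ traces on $n\ge d$ points (Sauer, 1972).
- **(F2)** With probability $0.999$, a sample of size $O(d/\epsilon^2)$ estimates the probabilities of all its members within $\epsilon/2$ (Talagrand, 1994).
- **(F3)** There is a learner that, from $n$ independent examples labeled by a member of the class, has error $O((d+\ln(1/\delta))/n)$ with probability $1-\delta$ (Hanneke, 2016).

Repeated draws in a pool are treated as different points unless stated otherwise. This does not lengthen any semi-ladder.

## 3 Theoretical Analysis

This section proves the following theorem.

**Theorem 1.**

*(a) For every class, $M_1=O\big(d\,\frac{\alpha}{\epsilon}\ln\frac1\epsilon\big)$.*

*(b) If $\ell(\mathcal H)\le2m+1$ for an integer $m\ge1$, then*

$$M_1=O\Big(md\,\big(d/\epsilon\big)^{1-1/m}\ln^2(d/\epsilon)\Big).$$

*This is achieved by bags of total size $O(d^2\epsilon^{-1}\ln(1/\epsilon))$.*

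*(c) For every $m\ge1$ there is a class with $\ell\le2m+1$ such that, for all $\alpha$ and $\epsilon$,*

$$M_1\ge\frac{\min\{\alpha,\epsilon^{1/m}\}}{18\cdot2^m\,\epsilon}.$$

*(d) If $\ell(\mathcal H)=\infty$, then $M_1\ge\alpha/(18\epsilon)$.*

Part (a) is a baseline obtained by a known argument. Parts (b)–(d) are the main result.

### 3.1 The Sample Complexity of Random Bags

A bag *separates* two sets if it meets exactly one of them. Any learner must separate distant targets.

**Lemma 1.** *Let $c,c'\in\mathcal H$ satisfy $D(c),D(c')\le\alpha$ and $D(c\triangle c')>2\epsilon$. With probability at least $1/3$, a successful one-round learner forms a bag that separates $c$ and $c'$.*

*Proof.* Run the learner on both targets with the same examples and coins. If no bag separates them, the outputs coincide and at least one run fails. The two failure probabilities sum to at most $2/3$. □

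**Proposition 1.** *Suppose that two distinct hypotheses share a positive point and a negative point. Then a learner that uses bags of independent examples, of any sizes chosen in advance, needs at least $\alpha/(18\epsilon)$ labels.*

*Proof.* Put mass $\alpha/2$ on the shared positive point, $3\epsilon$ on a point of disagreement, and the rest on the shared negative point. A bag of size $r$ separates the two hypotheses with probability at most $3\epsilon r(1-\alpha/2)^{r-1}\le6\epsilon/\alpha$. Apply Lemma 1. □

Thus no choice of bag size or of learning rule gives Theorem 1(b) with independent bags. Random bags remain useful as a component. A *bag of rate $p$* contains each point of a given finite set independently with probability $p$. It separates $h$ and $h'$ if it contains exactly one point of $h\cup h'$ and that point is in $h\triangle h'$. Hence

$$\mathbb P[\text{separation}]\ge\tfrac12\,p\,|h\triangle h'|\qquad\text{whenever }p\,|h\cup h'|\le\tfrac12.\tag{1}$$

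*Proof of Theorem 1(a).* We apply the random design of Gonen et al. (2022, Theorem 3) to a pool. Draw $n=O(d/\epsilon^2)$ examples, enough for (F2) to apply to $\mathcal H$ and to $\{h\triangle c:h\in\mathcal H\}$. Let $G$ consist of the traces with at most $2\alpha n$ points. It includes the trace of $c$.

By (1), a bag of rate $1/(8\alpha n)$ separates $c$ from any member of $G$ at Hamming distance at least $\epsilon n/2$ with probability at least $\epsilon/(32\alpha)$. By (F1) and a union bound, $O(d(\alpha/\epsilon)\ln(1/\epsilon))$ bags eliminate all such members with probability $0.999$. Any hypothesis with a surviving trace has error at most $\epsilon$. The overall success probability exceeds $0.99$. □

### 3.2 Choosing the Bags

The obstacle in Proposition 1 is the intersection of two hypotheses: a bag that meets it cannot tell them apart. We first show that this is the only obstacle, and then split the pool into parts on which intersections are small.

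Let $G$ be a nonempty family of subsets of a set $S$ of $n\ge1$ points. A member is *proper* if it is not all of $S$. A *design* for $G$ is a list of bags that separates every two distinct members. The labels of a design determine the member exactly.

**Lemma 2.** *Suppose that any two distinct proper members of $G$ share at most $\Delta$ points, where $\Delta\ge1$. Let $\Lambda=\ln(2|G|)$. Then $G$ has a design with $O((\Delta+\ln(2n))\Lambda)$ bags and total size $O(n\Lambda)$.*

*Proof.* Call a proper member large if it has more than $3n/4$ points. If there are two large members, then $\Delta>n/2$ and the $n$ singletons suffice. Otherwise take:

- one singleton outside the large member, if there is a large member;
- $\lceil64\Lambda\rceil$ uniformly random singletons;
- $\lceil32\Delta\Lambda\rceil$ bags of rate $1/(4\Delta)$;
- $\lceil64\Lambda\rceil$ bags of rate $2^{-i}$, for each $1\le i\le\log_2(4n)$.

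The first singleton separates the large member from $S$. A random singleton separates any other proper member from $S$ with probability at least $1/4$.

Now let $h\ne h'$ be proper, and put $w=|h\cup h'|$. If $w\le2\Delta$, then by (1) a bag of rate $1/(4\Delta)$ separates them with probability at least $1/(8\Delta)$. If $w>2\Delta$, then $|h\triangle h'|>w/2$. One of the rates $2^{-i}$ lies in $(1/(4w),1/(2w)]$, and by (1) it separates them with probability at least $1/16$.

Each pair therefore remains unseparated with probability at most $e^{-4\Lambda}$. The list fails to be a design with probability at most $|G|^2e^{-4\Lambda}\le1/16$. Its expected total size is $O(n\Lambda)$, so Markov's inequality gives an outcome with both properties. □

**Theorem 2.** *There is an absolute constant $C$ such that every $G$ with $\mathrm{sl}(G)\le2m+1$, $m\ge1$, has a design with at most*

$$C\,m\,n^{1-1/m}\ln(2n)\ln(2|G|)$$

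*bags and total size at most $Cn\ln(2|G|)$.*

The induction resembles the bound of Erdős and Szekeres (1935) for Ramsey numbers, in which one either descends into a large neighborhood or exploits sparsity. Here each descent lowers the index by two, which is what makes the exponent sharp.

*Proof.* Write $G|_Y$ for the family of traces on $Y$. We claim that

$$\mathrm{sl}(G|_Y)\le\mathrm{sl}(G)-2\quad\text{if }Y\subseteq h\cap h'\text{ for distinct proper }h,h'\in G.\tag{2}$$

Name the two members so that there is a point $u\in h'\setminus h$, and choose $v\in S\setminus h'$. Any semi-ladder in $G|_Y$ lifts to $G$, and can then be extended by $(u,h),(v,h')$. This proves (2).

We use induction on $m$. Let $\Gamma=\ln(2n)\ln(2|G|)$. Choose $C$ so that the design of Lemma 2 has at most $C\Delta\Gamma/2$ bags and total size at most $Cn\ln(2|G|)$.

*The case $m=1$.* Delete the points that belong to every member. Among points that belong to exactly the same members, keep only one. Distinct members remain distinct, and the index does not grow. If no point remains, no bag is needed.

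In the reduced family, consider any two points. We can name them $x,y$ so that some member $g$ contains $x$ and misses $y$. Some member $g_0$ misses $x$. Then $(x,g_0),(y,g)$ is a semi-ladder, so $\mathrm{sl}(G|_{\{x,y\}})\ge2$. Since $\mathrm{sl}(G)\le3$, it follows from (2) that two distinct proper members share at most one point. Apply Lemma 2 with $\Delta=1$.

*The case $m\ge2$.* Let $\Delta=\lceil n^{1-1/m}\rceil$. As long as possible, remove from the remaining points a block of exactly $\Delta$ points that lies in the intersection of two distinct proper members of $G$. This produces at most $n/\Delta$ disjoint blocks and a remainder $R$.

By (2), the trace family on each block has index at most $2m-1$. By induction, the designs for all the blocks together have at most

$$\frac n\Delta\,C(m-1)\,\Delta^{1-1/(m-1)}\,\Gamma\le C(m-1)\,n^{1-1/m}\,\Gamma$$

bags. Two distinct proper members of $G|_R$ come from distinct proper members of $G$. They share fewer than $\Delta$ points, because no further block could be removed. If $R$ is nonempty, Lemma 2 gives a design for $G|_R$ with at most $C\Delta\Gamma/2\le Cn^{1-1/m}\Gamma$ bags.

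Two distinct members of $G$ differ on some block or on $R$, so the union of these designs is a design for $G$. The parts are disjoint, which gives the bound on total size. □

*Proof of Theorem 1(b).* Draw a pool $S$ of $n=O(d/\epsilon)$ examples, enough for (F3) to give error $\epsilon$ with probability $0.99$. Draw five more examples as anchors. For each anchor $z$, submit $\{z\}$ and, if $\mathcal H_z$ is nonempty, the design of Theorem 2 for $\mathcal H_z|_S$. All these bags are submitted together.

With probability at least $31/32$, some anchor $z$ is negative. Then $c\in\mathcal H_z$, and the labels of the corresponding design reveal the label of every point of $S$. Apply (F3). Both bounds follow from Theorem 2, since $\ln(2|\mathcal H_z|_S|)=O(d\ln(1/\epsilon))$ by (F1). □

For confidence $1-\delta$, take $n=O((d+\ln(2/\delta))/\epsilon)$ and $\lceil\log_2(2/\delta)\rceil$ anchors. If the teacher accepts only bags of size at most $r$, cutting the larger bags into pieces adds at most the total size divided by $r$ to the number of labels.

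### 3.3 Lower Bounds for Arbitrary Bags

Let $\mathbb F$ be an algebraically closed field of characteristic $p>0$. Let $\mathcal A_m$ be the class of sets $A\cup\{y\}$, where $A$ is an affine hyperplane of $\mathbb F^m$ and $y\in\mathbb F^m$. We allow $y\in A$. Theorem 1(c) follows from the next two lemmas with $p=2$.

**Lemma 3.** $\mathrm{sl}(\mathcal A_m)\le2m+1$.

*Proof.* Consider a semi-ladder with $h_i=A_i\cup\{y_i\}$, and let $X_i=\{x_1,\dots,x_i\}$. Call step $i$ *independent* if $x_i\notin\mathrm{aff}(X_{i-1})$, and *dependent* otherwise. There are at most $m+1$ independent steps.

Call $x\in X_i$ *free at time $i$* if $x\notin\mathrm{aff}(X_i\setminus\{x\})$. Only points added at independent steps can be free, and a point that ceases to be free never becomes free again.

At a dependent step, $x_i$ lies in $\mathrm{aff}(X_{i-1})$ but not in $\mathrm{aff}(X_{i-1}\setminus\{y_i\})$, since the latter is contained in $A_i$. Thus $y_i$ belongs to $X_{i-1}$ and is free at time $i-1$. It has a nonzero coefficient in an affine representation of $x_i$, so it is not free at time $i$. Every dependent step therefore uses up a free point.

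At the first dependent step, all earlier points are free and $x_i$ equals none of them. Its representation has at least two nonzero coefficients, so this step uses up at least two free points. Hence there are at most $m$ dependent steps. □

**Lemma 4.** *Let $K=\min\{\alpha,\epsilon^{1/m}\}/\epsilon$. Then $M_1(\mathcal A_m,\alpha,\epsilon)\ge K/(36p^{m-1})$.*

*Proof.* At least one label is needed. To see this, apply Lemma 1 to $A$ and $A\cup\{y\}$, with mass $3\epsilon$ on $y\notin A$ and the rest on another point outside $A$. We may therefore assume $K\ge6p^{m-1}$, which forces $m\ge2$.

Let $q\ge p$ be the largest power of $p$ with $q^{m-1}\le K/6$. Then $3\epsilon q^m\le1$ and $3\epsilon(q^{m-1}+1)\le\alpha$. Let $D$ put mass $3\epsilon$ on each point of $\mathbb F_q^m$. Put the remaining mass on a point $z$ for which $1,z_1,\dots,z_m$ are linearly independent over $\mathbb F_q$. No hyperplane defined over $\mathbb F_q$ contains $z$.

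Choose $A=\{x:\langle a,x\rangle=b\}$ with $a\in\mathbb F_q^m\setminus\{0\}$ and $b\in\mathbb F_q$ uniform. Then choose $y$ uniformly from $\mathbb F_q^m\setminus A$. The targets $A$ and $A\cup\{y\}$ satisfy the conditions of Lemma 1.

Fix a bag $T$ in the support of $D$ that contains $\tau\ge1$ distinct points of $\mathbb F_q^m$. Each of these lies in $A$ with probability $1/q$. Any two lie in $A$ with probability

$$\frac1q\cdot\frac{q^{m-1}-1}{q^m-1}\le\frac1{q^2}.$$

So $|T\cap A|$ has mean $\tau/q$ and variance at most $\tau/q$, and Chebyshev's inequality gives $\mathbb P[T\cap A=\emptyset]\le q/\tau$. To separate the targets, $T$ must miss $A$ and contain $y$. This has probability at most

$$\frac q\tau\cdot\frac{\tau}{q^m/2}=2q^{1-m}.$$

A bag with $\tau=0$ never separates them. The learner's $B$ bags are independent of $(A,y)$, so Lemma 1 gives $2Bq^{1-m}\ge1/3$. Therefore $B\ge q^{m-1}/6\ge K/(36p^{m-1})$. □

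It remains to treat classes of infinite index. The co-matching argument below is the one used for exact group testing by Gonen et al. (2022, Theorem 4).

**Lemma 5.** *Let $q=\lfloor\alpha/(3\epsilon)\rfloor$. If $s(\mathcal H)=\infty$, then $M_\infty+1\ge2q/3$. If $\ell(\mathcal H)=\infty$, then $(M_t+1)^t\ge2q/3$ for every $t$.*

*Proof.* Color each pair $i<j$ in a semi-ladder according to whether $x_j\in h_i$. As in Fabiański et al. (2019), Ramsey's theorem shows that a sufficiently long semi-ladder contains a ladder or a co-matching of length $q+1$. If $s(\mathcal H)=\infty$, take a co-matching directly. In either case the pattern lies in some $\mathcal H_z$. The point $z$ differs from $x_1,\dots,x_q$, because those points lie in $h_{q+1}$.

Put mass $3\epsilon$ on each of $x_1,\dots,x_q$ and the rest on $z$. Choose the target uniformly from $h_1,\dots,h_q$. These have mass at most $\alpha$, and no classifier is within $\epsilon$ of two of them. Hence, for some fixed choice of its examples and coins, a successful learner with $B$ bags must have at least $2q/3$ possible answer sequences.

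For a ladder, the targets are nested on the support of $D$. Every bag label is then monotone in $i$, so each round has at most $B+1$ possible outcomes. There are at most $(B+1)^t$ answer sequences.

For a co-matching, a bag is informative only if it contains exactly one of the $x_i$, and then only $h_i$ labels it negative. Follow the run in which every informative bag is labeled positive. At most $B$ targets depart from this run, so there are at most $B+1$ answer sequences for any number of rounds. □

Since $q\ge4$, we have $2q/3-1\ge q/3\ge\alpha/(18\epsilon)$. This proves Theorem 1(d).

### 3.4 The Sample Size Reduction Factor

By Theorem 1 and the inequality $d\le\ell$, the worst reduction factor among classes of index at most $2m+1$ is

$$\min\{\alpha,\epsilon^{1/m}\},$$

up to logarithms and constants depending only on $m$. In the worst case, random bags are thus nearly optimal down to $\epsilon\approx\alpha^m$, and designed bags are polynomially better below that point. In the limit considered by Sabato et al. (2010), every class behaves in one of two ways.

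**Corollary 1.** *Fix $\mathcal H$ and $\alpha$. If $\ell(\mathcal H)<\infty$, then $\epsilon M_1\to0$ polynomially fast as $\epsilon\to0$. If $\ell(\mathcal H)=\infty$, then*

$$\frac\alpha{18}\le\liminf_{\epsilon\to0}\epsilon M_1\le\limsup_{\epsilon\to0}\epsilon M_1=O(d\alpha).$$

Only the last bound does not follow from Theorem 1. It is proved in the appendix.

For a particular class, the partition in Theorem 2 may terminate sooner than the index suggests. Let $\mathcal V_{k,b}$ be the class of common zero sets in $\mathbb F^k$ of families of polynomials of degree at most $b\ge1$. A semi-ladder in this class yields polynomials with a nonsingular triangular evaluation matrix, so $\ell\le\binom{k+b}k$. The exponent, however, does not grow with the degree.

**Theorem 3.** *Over any field, $M_1(\mathcal V_{k,b},\alpha,\epsilon)=\tilde O(\min\{\alpha,\epsilon^{1/k}\}/\epsilon)$. If the field is algebraically closed of positive characteristic and $b\ge2$, this bound is tight up to logarithms.*

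The proof is in the appendix. Forbidden triangular patterns have also been used to bound incidences over arbitrary fields (Milojević et al., 2024).

## 4 Learning with Feedback: A Closure Algorithm

We now allow the bags to be submitted in $t$ rounds. The parameters $\ell$ and $s$ divide all VC classes into three kinds, represented by halfplanes, boxes and affine subspaces.

**Theorem 4.** *Fix $\mathcal H$ and $t\ge1$.*

*(a) If $s(\mathcal H)=\infty$, then both $M_t$ and $M_\infty$ are $\tilde\Theta(\alpha/\epsilon)$.*

*(b) If $s(\mathcal H)<\infty$ and $\ell(\mathcal H)=\infty$, then $M_t=\tilde\Theta((\alpha/\epsilon)^{1/t})$.*

*(c) If $\ell(\mathcal H)\le t$, then $M_t=\tilde O(1)$.*

Consequently, a class can be learned with $o(1/\epsilon)$ labels in one round if and only if it can be learned with polylogarithmically many labels in some fixed number of rounds.

The algorithm combines the closure rule for intersection-closed classes (Helmbold et al., 1990) with a standard way of isolating one positive point (see Assadi et al., 2021). Number the $n$ points of a pool $S$ in binary. A *probe* of $R\subseteq S$ draws a subset $T_i\subseteq R$ of rate $2^{-i}$ for each $1\le i\le\log_2(4n)$. For each bit position, it splits $T_i$ by that bit and submits both parts.

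The set $T_i$ contains exactly one positive point if and only if exactly one part is positive at every position. In that case the labels spell out the number of the point. The probe returns the point found in the first such $T_i$, if there is one. It uses $O(\ln^2n)$ bags.

If $w=|c\cap R|\ge1$, the rate in $(1/(4w),1/(2w)]$ isolates a positive point with probability at least $1/8$. By symmetry, a returned point is uniform on $c\cap R$.

For a family $G$ on $S$, let $\mathrm{cl}(Y)$ be the intersection of the members that contain $Y$.

**Table 1: The closure algorithm, with parameters $t$, $s$ and $F\ge1$**

1. Set $Y=\emptyset$.
2. Repeat $t$ times:
   - (a) Perform $N=\lceil8F\ln(20t(n+1)^s)\rceil$ independent probes of $S\setminus\mathrm{cl}(Y)$ in one round.
   - (b) Add the returned points to $Y$.
3. Return $\mathrm{cl}(Y)$.

*Proof of Theorem 4.* The lower bounds follow from Lemma 5, and the upper bound in (a) is Theorem 1(a).

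For the other upper bounds, draw a pool and five anchors as in the proof of Theorem 1(b). In the first round, submit the anchors and start the algorithm on $G=\mathcal H_z|_S$ for each anchor $z$, with $s=s(\mathcal H)$. Continue only the run of the first negative anchor. We write $c$ also for the trace of the target. Then $c\in G$, so $\mathrm{cl}(Y)\subseteq c$ throughout.

There are at most $(n+1)^s$ possible closures. Indeed, let $Y'$ be a minimal subset of $Y$ that is contained in exactly the same members as $Y$. For each $x\in Y'$, some member contains $Y'\setminus\{x\}$ and misses $x$. These pairs form a co-matching, so $|Y'|\le s$.

Consider a round that starts with closure $P\ne c$. Let $Q$ be any closure that misses at least a fraction $1/F$ of $c\setminus P$. The probability that all returned points lie in $Q$ is at most $(1-1/(8F))^N$. By a union bound over $Q$, the new closure misses less than a fraction $1/F$ of $c\setminus P$, except with probability $1/(20t)$. With probability $0.95$ this holds in every such round.

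For (b), Markov's inequality gives $|c|\le20\alpha n$ with probability $0.95$. Take $F=(20\alpha n)^{1/t}$. After $t$ rounds fewer than one positive point is missing, so the output is $c$.

For (c), take $F=1$. Each round $j$ that starts with $P\ne c$ finds a point $x_j\notin P$. Some member contains all previously found points and misses $x_j$, so these points form a semi-ladder. If a positive point were still missing after $t$ rounds, it would extend the semi-ladder to length $t+1>\ell(\mathcal H)$. Hence the output is again $c$.

In both cases we use $O(tN\ln^2n)=\tilde O(F)$ labels and finish with (F3). The failure probabilities sum to less than $1/3$. □

## 5 Summary

Bags of independent examples need order $\alpha/\epsilon$ labels for almost any class. Bags designed from unlabeled data beat this rate polynomially, without feedback, exactly when the anchored semi-ladder index is finite. For index at most $2m+1$ the optimal worst-case exponent is $1-1/m$. For a fixed class, the teacher sees only a logarithmic factor more examples than in ordinary supervised learning.

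Several questions remain. Our upper and lower bounds differ by logarithmic factors. The exponent is sharp for each odd bound on the index, but we have not shown this for even bounds, and individual classes can be easier. The constructions may require searching over hypotheses, so they are not claimed to be computationally efficient. Finally, we have assumed that the target belongs to the class and that the teacher makes no errors.

## References

S. Assadi, D. Chakrabarty, and S. Khanna. Graph connectivity and single element recovery via linear and OR queries. In *ESA*, 2021.

A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 30, 1998.

A. De Bonis. Group testing in arbitrary hypergraphs and related combinatorial structures. arXiv:2307.09608, 2023.

T. G. Dietterich, R. H. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89, 1997.

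P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2, 1935.

G. Fabiański, M. Pilipczuk, S. Siebertz, and S. Toruńczyk. Progressive algorithms for domination and independence. In *STACS*, 2019.

M. Gonen, M. Langberg, and A. Sprintson. Group testing on general set-systems. arXiv:2202.04988, 2022.

S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 17, 2016.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 1983.

D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

V. Kontonis, M. Ma, and C. Tzamos. Active learning with simple questions. arXiv:2405.07937, 2024.

A. Milojević, B. Sudakov, and I. Tomon. Incidence bounds via extremal graph theory. Preprint, 2024.

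R. M. Phatarfod and A. Sudbury. The use of a square array scheme in blood testing. *Statistics in Medicine*, 13, 1994.

S. Sabato, N. Srebro, and N. Tishby. Reducing label complexity by learning from bags. In *AISTATS*, 2010.

S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 13, 2012.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22, 1994.

I. Vorobyev. Note on generalized group testing. arXiv:2211.04264, 2022.

## A Proofs omitted from the text

*Proof of Corollary 1.* We show that $\limsup_{\epsilon\to0}\epsilon M_1=O(d\alpha)$ for every class. The learner submits two independent batches at the same time.

The first batch is that of Theorem 1(a) with accuracy $\epsilon^{3/4}$. It costs $o(1/\epsilon)$ labels, and with probability $0.99$ it yields $g$ with $D(g\triangle c)\le\epsilon^{3/4}$. Condition on such a $g$. For small $\epsilon$ we have $D(g)\le2\alpha$.

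The second batch uses square arrays, as in Phatarfod and Sudbury (1994). Let $r=\lceil1/(800\alpha)\rceil$. Let $n$ be $C'd/\epsilon$ rounded up to a multiple of $r^2$, where $C'$ is a large absolute constant. Arrange $n$ fresh examples in $r\times r$ arrays and submit every row and column. This costs $2n/r\le1600\alpha n$ labels.

Call an entry *clear* if no other entry in its row or column lies in $g$. The probability that some array has two entries in $c\setminus g$ is at most $nr^2\epsilon^{3/2}=o(1)$. Outside this event, a clear entry is positive if and only if both its row and its column are positive. The learner therefore knows the labels of all clear entries.

The learner applies (F3) separately to the clear entries in each of $Z=g$ and $Z=\mathcal X\setminus g$, and uses the resulting classifier on $Z$. If $D(Z)\le\epsilon/2$, the error contributed by $Z$ is at most $\epsilon/2$ in any case.

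Otherwise let $\mu=nD(Z)\ge C'/2$. By Chernoff's bound, at least $\mu/2$ entries lie in $Z$, except with probability $0.01$. Given its own value, an entry fails to be clear with probability at most $4\alpha(r-1)\le1/200$. By Markov's inequality, at most $\mu/4$ entries in $Z$ fail to be clear, except with probability $0.02$.

Conditional on which entries lie in $g$, the clear entries in $Z$ are independent draws from $D(\cdot\mid Z)$. Given at least $\mu/4$ of them with their true labels, (F3) yields with probability $0.99$ a classifier whose errors in $Z$ have mass

$$D(Z)\cdot O(d/\mu)=O(d/n)\le\epsilon/2.$$

The total failure probability is at most $0.09+o(1)$. □

*Proof of Theorem 3.* If $A=\{L=0\}$ is a hyperplane, then $A\cup\{y\}$ is the common zero set of the quadratics $L(x)(x_i-y_i)$, $1\le i\le k$. Thus $\mathcal A_k\subseteq\mathcal V_{k,b}$ for $b\ge2$, and Lemma 4 gives the lower bound.

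For the upper bound we may pass to the algebraic closure of the field. In view of Theorem 1(a) and (F3), it suffices to construct a design with $n^{1-1/k}\ln^2(2n)$ bags, up to a factor depending on $k$ and $b$, on any set of $n$ distinct points. Repeated draws are merged here.

We use the following form of Bézout's inequality (Heintz, 1983). Let $Y$ be an irreducible affine variety of dimension $j\ge1$, and let $f$ be a polynomial of degree at most $b$ that does not vanish identically on $Y$. Then the irreducible components of $Y\cap\{f=0\}$ have dimension $j-1$, and their degrees sum to at most $b\deg Y$.

Call a variety *$j$-admissible* if it is irreducible, has dimension $j$ and has degree at most $b^{k-j}$. If a hypothesis does not contain a $j$-admissible $Y$, then one of its defining polynomials does not vanish identically on $Y$. Its intersection with $Y$ is therefore covered by at most $b^k$ varieties that are $(j-1)$-admissible.

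We prove by induction on $j$ that $n$ points on a $j$-admissible variety have a design with at most $C_j\,n^{1-1/j}\ln^2(2n)$ bags, where $C_j$ depends only on $j$, $k$ and $b$. For $j=1$, every proper trace has at most $b^k$ points, so Lemma 2 and (F1) apply.

For $j\ge2$, let $\Delta=\lceil n^{1-1/j}\rceil$. As long as possible, remove a block of $\Delta$ points that lies on a $(j-1)$-admissible variety. By induction, the blocks together need at most

$$(n/\Delta)\,C_{j-1}\,\Delta^{1-1/(j-1)}\ln^2(2n)\le C_{j-1}\,n^{1-1/j}\ln^2(2n)$$

bags. Every proper trace on the remainder has at most $b^k\Delta$ points, so Lemma 2 handles the remainder with a number of bags of the same order. Since $\mathbb F^k$ is $k$-admissible, the case $j=k$ completes the proof. □
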